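\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fg}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\title{M-estimates of scatter on Grassmann manifolds of growing dimension:
consistency and asymptotic normality}
\author{Claude}
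\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Grassmannian M-estimate of scatter (GE) of $n$ independent random
$r$-dimensional subspaces of $\R^m$. Ciobotaru and Mazza proved its consistency
and asymptotic normality for fixed $m$ and $r$. We prove finite-sample versions
in operator norm which are uniform in $m$ and $r$, with
$\kappa=nr(m-r)/m^2$ in the role of the sample size. Under a Grassmannian
distribution and for large $\kappa$, the error of the GE has order
$\kappa^{-1/2}$ and can be coupled with an explicit Gaussian matrix up to
$O(1/\kappa)$. This bound is optimal and contains no dimensional factor. For an
arbitrary law with a unique GE we obtain a linear expansion with logarithmic
losses. It contains both theorems of Ciobotaru and Mazza, without their
continuity and support hypotheses. Finally, for Grassmannian samples whose size
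exceeds an absolute constant, the median error has exact order
$\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ on the whole range $\kappa>1$.
\end{abstract}

\section{Introduction and summary}

Let $G(m,r)$, $0<r<m$, be the \textbf{Grassmann manifold} of $r$-dimensional
subspaces of $\R^m$. For a positive definite $\Sigma$ of determinant $1$, the
span of $r$ independent $\mathcal N(0,\Sigma)$ vectors follows the
\textbf{Grassmannian distribution} $\G_\Sigma$. A \textbf{Grassmannian
M-estimate of scatter} (GE) of a probability measure $\cP$ on $G(m,r)$ is a
minimizer, among such matrices, of
\[
\ell_\cP(\Sigma)=\frac12\int\log\frac{\det(X^T\Sigma^{-1}X)}{\det(X^TX)}\,d\cP(U),
\]
where the columns of $X$ form a basis of $U$. The GE of $\G_\Sigma$ is $\Sigma$.

Suppose that $\cP$ has a unique GE $\Sigma_\cP$. Let $U_1,\dots,U_n$ be i.i.d.\
of law $\cP$, and let $\Sigma_n$ be a GE of their empirical measure. Set
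\[
H_n=\log\bigl(\Sigma_\cP^{-1/2}\Sigma_n\Sigma_\cP^{-1/2}\bigr),\qquad
C_n=\frac{m\,e^{H_n}}{\tr e^{H_n}},\qquad
\kappa=\frac{nr(m-r)}{m^2}.
\]
Auderset, Mazza and Ruh \cite[Section 5]{AMR} proved that almost every sample
has a unique GE when $\kappa>1$. Ciobotaru and Mazza
\cite[Theorems 7.1 and 8.1]{CM} proved that $\Sigma_n\to\Sigma_\cP$ almost
surely and that $\sqrt n(C_n-I)$ is asymptotically normal, for fixed $m,r$ and a
continuous $\cP$ of full support. Limit theorems for general geodesically convex
M-estimators on a fixed space are given by Brunel \cite{Br}. These results do not
say how large $n$ must be in terms of $m$ and $r$.

For $r=1$ the GE is Tyler's estimator \cite{Ty}, and much more is known. Its
spectrum was studied for $m/n\to0$ in \cite{Du,FG}, and for proportional $m$
and $n$ in \cite{ZCS}. Franks and Moitra \cite{FM} bounded its error in operator
norm up to logarithmic factors. Lau and Ramachandran \cite{LR} obtained the
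optimal bound $O(\sqrt{m/n})$ when $n/m$ exceeds a large constant. Their proof
uses an expansion property in operator norm. When $r$ is proportional to $m$,
however, the relevant sample sizes are bounded, and the general scaling bounds
based on a spectral gap \cite{KLR} lose a factor $\log m$. The same loss occurs
in \cite{FORW} for the related matrix normal model. We know of no earlier error
bound or normal approximation for the GE which is uniform in $r$.

The paper is organized as follows. Below, $\|\cdot\|$ is the operator norm, and
$c,C,n_0$ are positive absolute constants. Section~\ref{s:geom} collects the
symmetries of the M-equation. Section~\ref{s:unif} solves this equation for
uniform samples with no logarithmic loss. The idea is to show that the solution
is a Lipschitz function of the data in the Frobenius norm, and then to bound its
operator norm by concentration and symmetry.

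Section~\ref{s:general} treats every $\cP$ with a unique GE. If $\alpha>0$ is the
normalized spectral gap of the Hessian of $\ell_\cP$, Theorem~\ref{t:general}
shows that $H_n$ is a sum of i.i.d.\ centred matrices up to an error
$O(\alpha^{-3}\kappa^{-1}\log^4(2m))$. Both limit theorems of \cite{CM} follow,
with no hypothesis of continuity or support.

Section~\ref{s:threshold} considers $\cP=\G_\Sigma$. Theorem~\ref{t:rate} shows
that, for all $m,r$ and $n\ge n_0$ with $\kappa>1$,
\[
c\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\operatorname{median}\|H_n\|
\le C\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
For instance, $O(\delta^{-2})$ subspaces of dimension $m/2$ determine $\Sigma$
with relative error $\delta$, however large $m$ is. The lower bound holds for all
$n$. We do not prove the upper bound for the finitely many sample sizes
$5\le n<n_0$.

Section~\ref{s:clt} contains the main result, again for $\cP=\G_\Sigma$. By
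Theorem~\ref{t:clt}, if $\kappa\ge C$ there is a standard Gaussian element $Z$ of
the space of traceless symmetric matrices such that, with probability at least
$1-5e^{-2m}$,
\begin{equation}\label{e:main}
\|C_n-I-\sigma Z\|\le\frac C\kappa,\qquad
\sigma^2=\frac{2(m-1)(m+2)}{nmr(m-r)}.
\end{equation}
Here $\|\sigma Z\|$ has order $\kappa^{-1/2}$. The central limit theorem thus
holds for the whole matrix along every sequence $(m,r,n)$ with
$\kappa\to\infty$. In the range $\kappa>1$, this condition is already necessary
for consistency. Three lemmas are proved in the Appendix.

\section{The geometry of the M-equation}\label{s:geom}

We write $|\cdot|$ for the Frobenius norm, $\sym Y=(Y+Y^T)/2$,
$\cond Y=\|Y\|\|Y^{-1}\|$, and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. Norms of linear maps
between matrix spaces refer to the Frobenius norm. The orthogonal projector onto
a subspace $F$ is $P_F$, and $Q_F=I-P_F$. A Gaussian matrix has i.i.d.\
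$\mathcal N(0,1)$ entries.

\subsection{Symmetries}

Let $X_i$ be a basis matrix of $U_i$. By \cite[Theorem 2]{AMR}, the GEs of the
sample are the solutions of determinant $1$ of the \textbf{M-equation}
\begin{equation}\label{e:M}
\sum_iP_{\Sigma^{-1/2}U_i}=\frac{nr}mI,\qquad\text{equivalently}\qquad
\sum_iX_i(X_i^T\Sigma^{-1}X_i)^{-1}X_i^T=\frac{nr}m\Sigma .
\end{equation}
Applying $\Sigma_\cP^{-1/2}$ to the data, we assume from now on that
$\Sigma_\cP=I$, so that $\Sigma_n=e^{H_n}$. A Grassmannian sample then becomes
uniform. Since $(\Sigma^{-1/2}U)^\perp=\Sigma^{1/2}U^\perp$, passing to orthogonal
complements replaces $r$ by $m-r$ and $H_n$ by $-H_n$. So in the proofs we may
assume $r\le m/2$, and then $\kappa\le nr/m\le2\kappa$.

The next symmetry is Gale duality, known in frame theory as the Naimark
complement. Let $N=nr$, and suppose that $X=(X_1,\dots,X_n)$ has an
$m$-dimensional row space $F\subset\R^N$. A positive definite matrix
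$W=\bigoplus_iW_i$ with $r\times r$ blocks \textbf{balances} $F$ if all diagonal
blocks of $P_{W^{1/2}F}$ equal $\frac{\dim F}NI$.

\begin{lemma}\label{l:gale}
If $\Sigma$ solves \eqref{e:M}, then
$W(\Sigma)=\bigoplus_i(X_i^T\Sigma^{-1}X_i)^{-1}$ balances $F$. If $W$ balances
$F$, then $XWX^T$ solves \eqref{e:M}, $W(XWX^T)=\frac NmW$, and $W^{-1}$
balances $F^\perp$.
\end{lemma}

\begin{proof}
We have $P_{W^{1/2}F}=W^{1/2}X^T(XWX^T)^{-1}XW^{1/2}$. So $W$ balances $F$ if and
only if $X_i^T(XWX^T)^{-1}X_i=\frac mNW_i^{-1}$ for all $i$, while \eqref{e:M}
reads $XW(\Sigma)X^T=\frac Nm\Sigma$. The last assertion follows from
$(W^{1/2}F)^\perp=W^{-1/2}F^\perp$.
\end{proof}

\subsection{Gradient and Hessian}

We treat the equations for $\Sigma$ and for $W$ together. Split $\R^N$ into
blocks of equal size $s$, and let $\Pi$ be the map that keeps the diagonal blocks
of a matrix. Let $\fg$ be the space of block diagonal matrices of trace zero, and
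$\fp$ its subspace of symmetric matrices. Let $K\subset O(N)$ be the group of
orthogonal matrices that permute the blocks. For $1\le d\le N/2$ and
$E=(E_1,\dots,E_k)\in G(N,d)^k$, write $P_l=P_{E_l}$, $Q_l=Q_{E_l}$ and
\[
M(E)=\Pi\sum_lP_l,\qquad \cA_EZ=\Pi\sum_lQ_lZP_l,\qquad
\tau=\frac{kd}N,\qquad \lambda=\frac{kd(N-d)}{(N-1)(N+2)} .
\]
Then $\frac49\tau\le\lambda\le\tau$. The operator $\cA_E$ is self-adjoint on
$\fg$, with quadratic form $\sum_l|Q_lZP_l|^2$. Let $\bar\cA$ act as $\lambda$ on
$\fp$ and as $\lambda(N+2)/N$ on the skew elements of $\fg$. For $H\in\fp$ put
$E^H=(e^{-H/2}E_l)_l$. The equation $M(E^H)=\tau I$ has two instances:
\begin{itemize}
\item[(I)] $N=s=m$, $k=n$, $d=r$, $E=(U_1,\dots,U_n)$. It says that $e^H$ is a GE.
\item[(II)] $N=nr$, $s=r$, $k=1$, $d=m$, $E=F$. It says that $e^{-H}$ balances $F$.
\end{itemize}
In case (I), $\tau I-M(E)$ and $\cH_E=\sym\cA_E|_\fp$ are $2n$ times the gradient
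and the Hessian of the empirical functional at $I$. We keep the nonsymmetric
directions, as in \cite{HC}, because this makes bounds on $\cA_E$ stable under
the group action.

Define the scoring map $\Psi_E(H)=H+\lambda^{-1}(M(E^H)-\tau I)$ on $\fp$, the
distance $\dist(E,E')=(\sum_l|P_l-P_l'|^2)^{1/2}$, and the sets
\[
B_\delta=\{H\in\fp:\|H\|\le\delta\},\qquad
\Omega_\delta=\{E:\|M(E)-\tau I\|\le\delta\tau,\ \|\cA_E-\bar\cA\|\le\delta\tau\}.
\]

\begin{lemma}\label{l:lip}
For $0<\delta\le1$, $E,E'\in\Omega_\delta$ and $H,H'\in B_\delta$,
\begin{align}
|\Psi_E(H)-\Psi_E(H')|&\le C\delta|H-H'|,\label{e:a}\\
|\Psi_E(0)-\Psi_{E'}(0)|&\le C\tau^{-1/2}\dist(E,E'),\label{e:b}\\
|\Psi_E(H)-\Psi_E(0)-\Psi_{E'}(H)+\Psi_{E'}(0)|&\le C\delta\tau^{-1/2}\dist(E,E').\label{e:c}
\end{align}
\end{lemma}

\begin{proof}
See Section~\ref{a:lip}.
\end{proof}

\section{The M-equation for uniform samples}\label{s:unif}

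In this section $E_1,\dots,E_k$ are independent and uniform on $G(N,d)$, and
\[
s+\log N\le p\le kd,\qquad \eps=\sqrt{p/(kd)}=\sqrt{p/(N\tau)} .
\]

\begin{proposition}\label{p:balance}
There is an absolute constant $c_1\in(0,1)$ such that, if $p\le c_1kd$, then with
probability at least $1-4e^{-p}$ there is $H\in\fp$ with
\[
M(E^H)=\tau I,\qquad \|H\|\le C\eps,\qquad
\|H-\lambda^{-1}(M(E)-\tau I)\|\le C\eps^2 .
\]
\end{proposition}

We need three lemmas. The first is a version for Grassmannians of the
Maurey--Pisier inequality \cite{Pi}. Its proof uses a comparison of Haar and
Gaussian matrices in the manner of \cite{MP}.

\begin{lemma}\label{l:pisier}
Let $\Gamma_1,\dots,\Gamma_k$ be independent $N\times N$ Gaussian matrices,
independent of $E$, and let $\dot P_l=Q_l\Gamma_lP_l+P_l\Gamma_l^TQ_l$. Every
Lipschitz map $f$ from $G(N,d)^k$ to a finite-dimensional normed space satisfies
\[
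\|f(E)-\E f(E)\|_p\le CN^{-1/2}\,\|df_E(\dot P_1,\dots,\dot P_k)\|_p .
\]
\end{lemma}

\begin{lemma}\label{l:hess}
We have $\|M(E)-\tau I\|_p+\|\cA_E-\bar\cA\|_p\le C\tau\eps$.
\end{lemma}

\begin{proof}[Proofs]
See Sections~\ref{a:pisier} and~\ref{a:hess}.
\end{proof}

For $Y\in\fp$, the norm $\|Y\|$ is at most twice the maximum of $|v^TYv|$ over
$\frac14$-nets of the unit spheres of the blocks. These nets can be chosen with at
most $N9^s\le9^p$ points in all. Hence every random $Y\in\fp$ satisfies
\begin{equation}\label{e:net}
\|Y\|_p\le18\sup_{|v|=1}\|v^TYv\|_p .
\end{equation}

\begin{lemma}\label{l:equiv}
Let $\Omega\subset G(N,d)^k$ be a $K$-invariant Borel set. Let $f:\Omega\to\fp$
be $L$-Lipschitz from $\dist$ to the Frobenius norm, with $f(OE)=Of(E)O^T$ for
$O\in K$. Then
\[
\PP\bigl(E\in\Omega,\ \|f(E)\|>CL\sqrt{p/N}\bigr)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
The distance is Euclidean, so by Kirszbraun's theorem $f$ has an $L$-Lipschitz
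extension to $G(N,d)^k$. Averaging $O^Tf(OE)O$ over $K$ makes the extension
equivariant. Its mean commutes with $K$ and has trace zero, so it vanishes.
Given $E$, the variable $v^Tdf_E(\dot P)v$ is centred normal with variance at
most $2L^2$ when $|v|=1$. Lemma~\ref{l:pisier} and \eqref{e:net} give
$\|f(E)\|_p\le CL\sqrt{p/N}$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:balance}]
Let $\delta=C_1\eps$, with a large constant $C_1$ fixed below. By
Lemma~\ref{l:hess}, $\PP(E\in\Omega_\delta)\ge1-2e^{-p}$. Given $C_1$, choose
$c_1$ so that $\delta\le1$ and the factor $C\delta$ in \eqref{e:a} is at most
$\frac12$.

Let $\pi$ be the nearest point projection of $\fp$ onto the convex set
$B_\delta$, for the Frobenius norm. It is $1$-Lipschitz. For $E\in\Omega_\delta$,
the map $\pi\circ\Psi_E$ is therefore a $\frac12$-contraction of $B_\delta$. Its
unique fixed point $H(E)$ is $K$-equivariant. By \eqref{e:b} and \eqref{e:c},
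\[
|H(E)-H(E')|\le2|\Psi_E(H(E'))-\Psi_{E'}(H(E'))|\le C\tau^{-1/2}\dist(E,E').
\]
By Lemma~\ref{l:equiv}, $\|H(E)\|\le C_2\eps$ on $\Omega_\delta$ outside an event
of probability $e^{-p}$. The constant $C_2$ does not depend on $C_1$, so we can
fix $C_1>C_2$.

On $\Omega'=\{E\in\Omega_\delta:\|H(E)\|\le C_2\eps\}$ the fixed point is interior
to $B_\delta$. Hence $\Psi_E(H(E))=H(E)$, which is the required equation. On
$\Omega'$ the remainder
\[
H(E)-\lambda^{-1}(M(E)-\tau I)=\Psi_E(H(E))-\Psi_E(0)
\]
is equivariant, and it is $C\delta\tau^{-1/2}$-Lipschitz by \eqref{e:a} and
\eqref{e:c}. A second use of Lemma~\ref{l:equiv} bounds its norm by
$C\delta\eps$ outside an event of probability $e^{-p}$.
\end{proof}

\section{Almost sure convergence and linearization for arbitrary laws}
\label{s:general}

Let $\cP$ be any Borel probability measure whose unique GE is $I$. We use the
notation of case (I) and put
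\[
S=\sum_i\Bigl(P_i-\frac rmI\Bigr),\qquad \bar\cH=\E\cH_E .
\]
The M-equation of $\cP$ says that the summands of $S$ are centred. Write the
smallest eigenvalue of $\bar\cH$ on $\fp$ as $\alpha\kappa$. The number $\alpha$
depends only on $\cP$. It is positive: if $\langle Z,\bar\cH Z\rangle=0$, then
$ZU\subset U$ almost surely, so $e^Z$ is also a GE. Moreover $\alpha\le1$,
because $\tr\cH_E=nr(m-r)/2=\lambda\dim\fp$ and $\lambda\le\kappa$.

\begin{theorem}\label{t:general}
Let $t\ge0$, $\Lambda=\alpha^{-1}\log(2m)$ and
$\eta=\sqrt{(\log(2m)+t)/\kappa}$. If $\Lambda^2\eta\le c$, then with probability
at least $1-Ce^{-t}$ the sample has a unique GE, and
\[
\|H_n\|\le C\Lambda\eta,\qquad \|H_n-\bar\cH^{-1}S\|\le C\Lambda^3\eta^2 .
\]
\end{theorem}

We use the following inequalities of Tropp \cite{Tr} for independent symmetric
$q\times q$ matrices $Y_i$ of norm at most $b$.
\begin{itemize}
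\item (Bernstein) If the $Y_i$ are centred and $\|\sum\E Y_i^2\|\le v$, then
$\|\sum Y_i\|\le C(\sqrt{vx}+bx)$ with probability at least $1-2qe^{-x}$.
\item (Chernoff) If $Y_i\succeq0$ and $\sum\E Y_i\succeq\mu I$, then
$\sum Y_i\succeq\frac\mu2I$ with probability at least $1-qe^{-\mu/(8b)}$.
\end{itemize}
The first step of the proof passes from a spectral gap to the operator norm at
the price of $\log m$, as in \cite{KLR}. We do not claim that the logarithmic
factors are optimal.

\begin{proof}[Proof of Theorem~\ref{t:general}]
Orthogonal complementation changes the sign of $S$ and preserves $\cH_E$, so we
may assume $r\le m/2$. Write $M=M(E)$. We have $\E S^2=\kappa I$, and the
summands of $\cH_E$ are positive semidefinite of norm at most $\frac12$. Hence,
with probability at least $1-2e^{-t}$,
\begin{equation}\label{e:good}
\|S\|\le C\kappa\eta,\qquad\|M\|\le C\kappa,\qquad\cH_E\succeq\alpha\kappa/2 .
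\end{equation}

\emph{Step 1: inverting the Hessians.} For symmetric $Z$ we have
$\sym(QZP)=\frac14(Z-JZJ)$, where $J=2P-I$ is orthogonal. Thus, for
$\cH\in\{\cH_E,\bar\cH\}$ and $u\ge0$, the map $e^{-u\cH}$ is an average of
orthogonal conjugations, and it does not increase operator norms. Under
\eqref{e:good} it also contracts the Frobenius norm on $\fp$ by the factor
$e^{-u\alpha\kappa/2}$. So, for $Z\in\fp$,
\begin{equation}\label{e:inv}
\|\cH^{-1}Z\|\le\|Z\|\int_0^\infty\min\{1,\sqrt m\,e^{-u\alpha\kappa/2}\}\,du
\le C\frac\Lambda\kappa\|Z\| .
\end{equation}
Put $T_j=\bar\cH^{-1}(P_j-\frac rmI)$ and $T=\sum_jT_j=\bar\cH^{-1}S$. Then
$\|T_j\|\le C\Lambda/\kappa$ always, and $\|T\|\le C\Lambda\eta$ under
\eqref{e:good}.

\emph{Step 2: the quadratic statistic.} We show that, with probability at least
$1-Ce^{-t}$,
\begin{equation}\label{e:ustat}
\|(\cH_E-\bar\cH)T\|\le C\kappa\Lambda\eta^2 .
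\end{equation}
Let $\cD_iZ=P_iZP_i-\int P_UZP_U\,d\cP(U)$, so that
$(\cH_E-\bar\cH)T=\sym(ST)-\sum_{i,j}\cD_iT_j$. The first term obeys the bound.
For symmetric $Z_i$ of norm at most $z$,
\begin{equation}\label{e:order}
-zM\preceq\sum_iP_iZ_iP_i\preceq zM,\qquad
\Bigl\|\sum_i\cD_iZ_i\Bigr\|\le z(\|M\|+\tau).
\end{equation}
Hence the terms $i=j$ contribute at most $C\Lambda\le C\kappa\Lambda\eta^2$.

Let $T_j'$ and $T'$ be computed from an independent copy of the sample. The
decoupling theorem of \cite{dlPM} gives, for all $x>0$,
\[
\PP\Bigl(\Bigl\|\sum_{i\ne j}\cD_iT_j\Bigr\|\ge x\Bigr)
\le C\,\PP\Bigl(C\Bigl\|\sum_i\cD_iT'-\sum_i\cD_iT_i'\Bigr\|\ge x\Bigr).
\]
The last sum is again bounded by \eqref{e:order}. Given $T'$, the matrices
$\cD_iT'$ are independent and centred, and Bernstein's inequality applies with
$b=2\|T'\|$ and $v=\tau\|T'\|^2$. So
$\|\sum_i\cD_iT'\|\le C\kappa\eta\|T'\|\le C\kappa\Lambda\eta^2$ with probability
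at least $1-2e^{-t}$. This proves \eqref{e:ustat}.

\emph{Step 3: solving the equation.} Let $Y_i$ be an orthonormal basis matrix of
$U_i$, and let $H\in B_1$. Then
\[
M(E^H)=e^{-H/2}\Bigl(\sum_iY_i(Y_i^Te^{-H}Y_i)^{-1}Y_i^T\Bigr)e^{-H/2},
\]
and $(Y_i^Te^{-H}Y_i)^{-1}=I+Y_i^THY_i+O(\|H\|^2)$. By \eqref{e:order},
\[
M(E^H)-\tau I=S-\cH_EH+\mathcal R(H),\qquad
\mathcal R(H)\in\fp,\quad\|\mathcal R(H)\|\le C\kappa\|H\|^2 .
\]
For $H=T+R$, the M-equation therefore reads
\[
R=\cH_E^{-1}\bigl((\bar\cH-\cH_E)T+\mathcal R(T+R)\bigr).
\]
If $\|R\|\le\Lambda\eta$, the right side has norm at most
$C\Lambda^3\eta^2\le\Lambda\eta$, by \eqref{e:inv} and \eqref{e:ustat}.
Brouwer's theorem gives a solution $H$, and it satisfies both bounds.

\emph{Step 4: uniqueness.} By \cite[Proposition 1]{AMR}, the empirical functional
is strictly convex along a geodesic unless the velocity of that geodesic maps
every $U_i$ into itself. A second GE would thus give $Z\in\fp$ with $|Z|=1$ and
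$Q_ie^{H/2}Ze^{-H/2}P_i=0$ for all $i$. Then
\[
\frac{\alpha\kappa}2\le\sum_i|Q_i(Z-e^{H/2}Ze^{-H/2})P_i|^2
\le C\|M\|\|H\|^2\le C\kappa\Lambda^2\eta^2 .
\]
This is impossible for small $c$, since $\Lambda^2\eta^2\le c^2\alpha$.
\end{proof}

As $\tr H_n=0$, a Taylor expansion gives
\begin{equation}\label{e:Cn}
\|C_n-I-H_n\|\le C\|H_n\|^2\qquad\text{if }\|H_n\|\le1 .
\end{equation}

\begin{corollary}
Fix $m$, $r$ and any $\cP$ with a unique GE. Almost surely, $\Sigma_n$ exists and
is unique for large $n$, $\|H_n\|=O(\sqrt{\log n/n})$, and
$C_n-I=\bar\cH^{-1}S+O(\log n/n)$. In particular, $\sqrt n(C_n-I)$ converges in
law to the centred Gaussian with the covariance of
$(\bar\cH/n)^{-1}(P_1-\frac rmI)$.
\end{corollary}

\begin{proof}
Take $t=2\log n$ and use the Borel--Cantelli lemma and \eqref{e:Cn}. The operator
$\bar\cH/n$ does not depend on $n$, so the classical central limit theorem applies.
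\end{proof}

\section{Behaviour down to the existence threshold}\label{s:threshold}

For $\kappa>1$, which forces $n\ge5$, put
\[
\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\nu=\max\{1,(\kappa-1)m\}.
\]
Note that $\omega\ge2\kappa^{-1/2}$, that $\nu\ge\kappa/2$, and that
$\log\frac4{\kappa-1}\le\omega\le\log\frac{4\kappa}{\kappa-1}$.

\begin{theorem}\label{t:rate}
Let $\cP=\G_\Sigma$ and $\kappa>1$.
\begin{enumerate}
\item If $n\ge n_0$ and $1\le t\le c\max\{n,\nu\}$, then with probability at
least $1-Ce^{-t}$,
\[
\|H_n\|\le C\bigl(\omega+\sqrt{t/\nu}+t/\nu\bigr).
\]
\item With probability at least $3/4$, $\|H_n\|\ge c\,\omega$.
\item For every positive definite estimator $\tilde\Sigma$ there is a parameter
$\Sigma$ under which
$\|\log(\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2})\|\ge c\kappa^{-1/2}$ with
probability at least $3/4$.
\end{enumerate}
In particular, for $n\ge n_0$ the median of $\|H_n\|$ lies between $c\,\omega$
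and $C\omega$.
\end{theorem}

We work with $\Delta=\log\cond\Sigma_n$, which satisfies
$\|H_n\|\le\Delta\le2\|H_n\|$. Call $(m,r)$ \textbf{reduced} if
$2r\le m\le nr/2$. Reduced pairs are covered by Proposition~\ref{p:balance}. Any
other pair is brought to a reduced one by alternating Gale duality and orthogonal
complements. This alternation was used to decide the existence of tight fusion
frames in \cite{CFMWZ}, and its analogue for tensor normal models gives
existence thresholds in \cite{DMW}. Here we follow the law of the error along it.

\begin{lemma}\label{l:reduced}
If $(m,r)$ is reduced, $n\ge n_0$ and $0\le t\le cnr$, then
$\Delta\le C\sqrt{(m+t)/(nr)}$ with probability at least $1-6e^{-t}$.
\end{lemma}

\begin{proof}
If $4m\le c_1nr$, apply Proposition~\ref{p:balance} in case (I) with $p=2m+t$.

Otherwise use case (II), with $X$ Gaussian, $N=nr$ and $p=c_1m>c_1^2N/4$. This is
allowed for $n\ge n_0$, because $(r+\log N)/N\le(1+\log n)/n$. We get
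$H\in\fp$ with $\|H\|\le C$ such that, by Lemma~\ref{l:gale}, $\Sigma_n$ is
proportional to $Xe^{-H}X^T$. By \cite[Theorem II.13]{DS}, the singular values of
an $a\times b$ Gaussian matrix, $b\le a$, satisfy
\begin{equation}\label{e:DS}
\PP\bigl(\max_j|s_j-\sqrt a|>\sqrt b+x\bigr)\le2e^{-x^2/2}.
\end{equation}
Since $N\ge2m$, we have $\cond(XX^T)\le C$ with probability at least
$1-2e^{-cN}$. So $\Delta\le C$, which suffices because $m/(nr)>c_1/4$.
\end{proof}

\subsection{The reduction}

Suppose that $2r\le m$, $\kappa>1$, and $(m,r)$ is not reduced. Then $N=nr$
satisfies $m<N<2m$. Put
\[
m'=N-m,\qquad u=m'-r,\qquad r'=\min\{r,u\}.
\]
The positive number $D=nr(m-r)-m^2=(\kappa-1)m^2$ satisfies
\begin{equation}\label{e:D}
D=mm'-Nr=Nu-m'^2 .
\end{equation}
Hence $u\ge1$. The pair $(m',r')$ has $2r'\le m'<m$ and the same value of $D$, so
its parameter $\kappa'$ exceeds $1$. Iterating, we obtain pairs $(m_j,r_j)$,
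$0\le j\le J$, which start at $(m,r)$ and end at the first reduced pair. Let $u_j$
be the value of $u$ in the step from $j$ to $j+1$.

\begin{lemma}\label{l:chain}
If $J\ge1$, then $\omega\ge1$ and
\[
\sum_{j<J}\log\frac{2m_j}{m_{j+1}}\le C\omega,\qquad
\sum_{j<J}u_j^{-1/2}\le C,\qquad\sum_{j<J}u_j^{-1}\le\frac C\nu .
\]
\end{lemma}

\begin{proof}
A step with $r\le u$ ends at a reduced pair. So for $j\le J-2$ we have
$u_j=r_{j+1}$ and $m_{j+1}<2r_j$. Then $m_j=nr_j-m_{j+1}>3r_j$, whence
$m_{j+1}<\frac23m_j$. Also $nr_{j+1}<2m_{j+1}<4r_j$, whence
$r_{j+1}<\frac45r_j$. The positive integers $u_0,\dots,u_{J-2}$ thus decrease
geometrically, which proves the second bound.

It also follows that $J\le C(1+\log(m/m_J))$. By \eqref{e:D},
$D<m_{J-1}m_J\le mm_J$, so $m/m_J<1/(\kappa-1)$ and
$1+\log(m/m_J)\le\omega$. This gives $\omega\ge1$ and the first bound. Finally,
\eqref{e:D} gives $1/u_j<2m_j/D$, so $\sum1/u_j\le6m/D$. This sum is also at
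most $C$, by the second bound.
\end{proof}

Let $\beta(\Sigma)=m^{-2}\tr\Sigma\,\tr\Sigma^{-1}$ for a positive definite
$m\times m$ matrix. Then $1\le\beta(\Sigma)\le\cond\Sigma$, and both $\beta$ and
$\cond$ are invariant under scaling and inversion.

\begin{lemma}\label{l:step}
Uniform samples of size $n$ in $G(m,r)$ and $G(m',r')$ can be coupled so that
their GEs $\Sigma$ and $\Sigma'$ satisfy, for all $t\ge0$,
\begin{gather}
\PP\Bigl(\log\frac{\cond\Sigma}{\cond\Sigma'}>C\log\frac{2m}{m'}+\frac{Ct}u\Bigr)
\le4e^{-t},\label{e:up}\\
\E\Bigl(\log\frac{m-r}u-\log\frac{\beta(\Sigma)}{\beta(\Sigma')}\Bigr)_+
\le\frac C{\sqrt u}.\label{e:down}
\end{gather}
\end{lemma}

\begin{proof}
By orthogonal complementation we may replace $G(m',r')$ by $G(m',r)$. Take
Gaussian matrices $X$ and $X'$, of sizes $m\times N$ and $m'\times N$, whose row
spaces are $F$ and $F^\perp$. This is possible because both row spaces are
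uniform. Their blocks of $r$ columns span the two samples, whose GEs are almost
surely unique. By Lemma~\ref{l:gale}, the weights $W=W(\Sigma)$ and
$W'=W(\Sigma')$ are inverse to each other up to a scalar. By the same lemma, $W$
is determined by $F$ up to a scalar.

\emph{Proof of \eqref{e:up}.} The matrix $\Sigma$ is proportional to
$X(\bigoplus_iX_i'^T\Sigma'^{-1}X_i')X^T$, so
\[
\cond\Sigma\le\cond\Sigma'\cdot\cond(XX^T)\cdot
\cond\Bigl(\bigoplus_iX_i'^TX_i'\Bigr).
\]
An $a\times(a-v)$ Gaussian matrix, $1\le v<a$, satisfies
$\PP(s_{\min}\le x(v+1)/(e\sqrt a))\le x^{v+1}$. This is
\cite[Proposition A.3]{HMT}; for a single column it is the usual chi-square
bound. Combined with \eqref{e:DS}, it shows that $q$ such matrices $G_i$ satisfy,
with probability at least $1-2e^{-t}$,
\[
\log\cond\Bigl(\bigoplus_iG_i^TG_i\Bigr)
\le C\Bigl(1+\log\frac av+\frac{t+\log q}v\Bigr).
\]
We use this with $(a,v,q)=(N,m',1)$ and $(m',u,n)$. In both cases $a,q\le N$ and
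$v\ge u$. Moreover $(\log N)/u\le1+\log(N/u)$, and $N/u<(2m/m')^2$ by
\eqref{e:D}. This proves \eqref{e:up}.

\emph{Proof of \eqref{e:down}.} Say that $\zeta$ has \emph{type} $q$ if,
conditionally on some $\sigma$-field, it is a convex combination with fixed
coefficients of variables of law $q/\chi^2_{q+1}$. The functions $(-\log x)_+$
and $(x-1)_+$ are convex. So Jensen's inequality gives
\begin{equation}\label{e:type}
\E(-\log\zeta)_+\le Cq^{-1/2}\quad(q\ge1),\qquad
\E(\log\zeta)_+\le\E(\zeta-1)_+\le Cq^{-1/2}\quad(q\ge2).
\end{equation}
Recall that the two polar factors of an $a\times b$ Gaussian matrix $G$,
$b\le a$, are independent, and that $v^T(G^TG)^{-1}v$ has law
$1/\chi^2_{a-b+1}$ for a fixed unit vector $v$.

Write $X_i=Y_iR_i$ with $R_i=(X_i^TX_i)^{1/2}$. The matrices
$B_i=(Y_i^T\Sigma^{-1}Y_i)^{-1}$ are functions of $Y_1,\dots,Y_n$, and
$\sum_i\tr B_i=\frac Nm\tr\Sigma$ by \eqref{e:M}. Diagonalizing them, we find
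\[
\tr W=\sum_i\tr(R_i^{-2}B_i)=\frac{N\zeta_1}{m(m-r)}\tr\Sigma,
\qquad\zeta_1\text{ of type }m-r .
\]
Next write $X=AV$ with $A=(XX^T)^{1/2}$. The matrix $B=(VWV^T)^{-1}$ is a function
of $V$ up to a scalar. Since $W$ balances $F$,
\[
\tr B=\tr(W^{-1}P_{W^{1/2}F})=\frac mN\tr W^{-1}.
\]
From $\Sigma=\frac mNAB^{-1}A$ we get
\[
\tr\Sigma^{-1}=\frac Nm\tr(A^{-2}B)=\frac{\zeta_2}{m'}\tr W^{-1},
\qquad\zeta_2\text{ of type }m' .
\]
Therefore
\[
\beta(\Sigma)=(m-r)\,\frac{\zeta_2}{\zeta_1}\cdot\frac{\tr W\tr W^{-1}}{Nmm'} .
\]
The same formula holds for $X'$, with the same last factor. So
\[
\frac{\beta(\Sigma)}{\beta(\Sigma')}
=\frac{m-r}u\cdot\frac{\zeta_2\,\zeta_1'}{\zeta_1\,\zeta_2'} .
\]
The types in the numerator are $m'$ and $u$. Those in the denominator are $m-r$
and $m$, which exceed $u$. Now \eqref{e:type} gives \eqref{e:down}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

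Glue the couplings of Lemma~\ref{l:step} along their common marginals. Let
$\Delta_J$ be the value of $\Delta$ for the last sample.

\smallskip\noindent(1) We have $nr_J\ge n$ and $nr_J>D/m_J\ge(\kappa-1)m$. So
Lemma~\ref{l:reduced} applies to $\Delta_J$. If $J=0$ it gives the claim, because
$m/(nr)\le1/\kappa$ and $nr\ge\nu$. If $J\ge1$ it gives
$\Delta_J\le C\le C\omega$. By \eqref{e:up} and Lemma~\ref{l:chain},
\[
\Delta\le\Delta_J+C\omega+\sum_{j<J}\xi_j,\qquad
\xi_j\ge0,\quad\|\xi_j\|_t\le Ct/u_j .
\]
Minkowski's inequality gives $\|\sum\xi_j\|_t\le Ct/\nu$, and Markov's inequality
finishes the proof.

\smallskip\noindent(3) We use Fano's inequality in the metric
$\|\log(A^{-1/2}BA^{-1/2})\|$. Inversion is an isometry, so we may again assume
$r\le m/2$. A volume argument gives at least $e^{8m}$ unit vectors $v$ whose
scalar products have modulus at most $1-c$. Let $a=\sqrt{m/(nr)}$, so that
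$(2\kappa)^{-1/2}\le a\le1$. The matrices $I+avv^T$ have a common determinant.
After normalization, their mutual distances are at least
\[
\log\frac{1+a}{1+a(1-c)^2}\ge c'a .
\]
The sample is a function of $nr$ normal vectors. So each of the corresponding
laws has relative entropy at most $\frac{nr}2(a-\log(1+a))\le m/4$ with respect to
the uniform law. Every test for $v$ thus has average error probability at least
$1-(m/4+\log2)/(8m)\ge3/4$. Apply this to the test that selects the parameter
nearest to $\tilde\Sigma$.

\smallskip\noindent(2) Put $\gamma=\kappa/(\kappa-1)=nr(m-r)/D$. One step of the
reduction divides $\gamma$ by exactly $(m-r)/u$. A reduced pair has
$\kappa\ge2(1-2/n)\ge6/5$, so $\gamma\le6$ there. Sum \eqref{e:down} over the
steps, and use Lemma~\ref{l:chain} and $1\le\beta\le\cond$. This gives
\[
\E(\log\gamma-\Delta)_+\le C_3
\]
for an absolute constant $C_3\ge1$. If $\log\gamma\ge8C_3$, then
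$\Delta\ge\frac12\log\gamma\ge c\,\omega$ with probability at least $3/4$.
Otherwise $\kappa\ge1+c$, so $\omega\le C\kappa^{-1/2}$. The claim then follows
from (3), because the law of $H_n$ does not depend on $\Sigma$.

\smallskip
For the statement on the median, combine (2) with (1) for a large constant $t$.
\qed

\section{Asymptotic normality}\label{s:clt}

We return to case (I), so $\fp$ is the Euclidean space of traceless symmetric
$m\times m$ matrices. The variance in \eqref{e:main} is $\sigma^2=2/(m\lambda)$.

\begin{theorem}\label{t:clt}
Let $\cP=\G_\Sigma$. The sample can be coupled with a standard Gaussian element
$Z$ of $\fp$ so that, for every $p$ with $2m\le p\le c\kappa m$,
\[
\PP\Bigl(\|H_n-\sigma Z\|+\|C_n-I-\sigma Z\|>\frac{Cp}{\kappa m}\Bigr)\le5e^{-p}.
\]
\end{theorem}

By Proposition~\ref{p:balance} it is enough to couple the sum $S$ with a Gaussian.
Its entries are eigenfunctions of the Laplacian, with a nearly constant
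carr\'e du champ. That such functions are nearly Gaussian is a principle of Meckes
\cite{Me}, see also \cite[Section 5]{LNP}. We implement it by driving two
diffusions with one Brownian motion, in the spirit of \cite{EMZ}. The operator
norm is then reached through \eqref{e:net}.

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Assume $r\le m/2$. Let $L_{ab}=e_ae_b^T-e_be_a^T$ and
$\Xi_i=\sum_{a<b}w_{iab}L_{ab}$, where the $w_{iab}$ are independent real Brownian
motions. Start from an independent uniform sample and solve the Stratonovich
equations $dP_i=[\circ\,d\Xi_i,P_i]$. Each subspace is moved by an independent
random rotation, so the sample $E(t)$ is uniform at every time.

For symmetric $P$ one has
\[
\sum_{a<b}L_{ab}^2=-(m-1)I,\qquad\sum_{a<b}L_{ab}PL_{ab}=P-(\tr P)I .
\]
The It\^o form of the equation is therefore
$dP_i=[d\Xi_i,P_i]-m(P_i-\frac rmI)\,dt$. For $Y\in\fp$, the differential
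$\langle Y,[d\Xi_i,P_i]\rangle=2\langle Q_iYP_i,d\Xi_i\rangle$ has quadratic
variation $4|Q_iYP_i|^2dt$. By the representation theorem for continuous
martingales, there is a standard Brownian motion $B$ in $\fp$, on an enlarged
probability space, such that
\[
dS_t=-mS_t\,dt+2\cH_{E(t)}^{1/2}\,dB_t .
\]
Define $G_t$ by
\[
dG_t=-mG_t\,dt+2\lambda^{1/2}\,dB_t,
\]
where $G_0$ is an independent centred Gaussian element of $\fp$ with covariance
$2\lambda/m$ times the identity. This Ornstein--Uhlenbeck process is stationary,
so $G_t/(\sigma\lambda)$ is standard Gaussian for every $t$. Moreover
\[
S_t-G_t=e^{-mt}(S_0-G_0)+Y_t,\qquad
Y_t=2\int_0^te^{-m(t-u)}\bigl(\cH_{E(u)}^{1/2}-\lambda^{1/2}\bigr)\,dB_u .
\]

Let $\eps^2=p/(nr)$. Lemma~\ref{l:hess} gives, for every $u$,
\[
\bigl\|\cH_{E(u)}^{1/2}-\lambda^{1/2}\bigr\|_p^2
\le\lambda^{-1}\|\cH_{E(u)}-\lambda\|_p^2\le C\tau\eps^2=Cp/m .
\]
A continuous real martingale $\mu$ started at zero satisfies
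$\|\mu_t\|_p^2\le Cp\|\langle\mu\rangle_t\|_{p/2}$ for $p\ge2$, see \cite{BY}.
With Minkowski's inequality we obtain, for each unit vector $v$,
\[
\|v^TY_tv\|_p^2\le Cp\int_0^te^{-2m(t-u)}\frac pm\,du\le C\frac{p^2}{m^2}.
\]
By \eqref{e:net}, $\|Y_t\|_p\le Cp/m$.

Fix $t$ so large that $e^{-mt}\|S_0-G_0\|_{nr}\le1$. Take $E(t)$ as the sample,
and let $Z=G_t/(\sigma\lambda)$. This coupling does not depend on $p$, and
\[
\|\lambda^{-1}S_t-\sigma Z\|_p\le\frac{Cp}{m\lambda}\le\frac{Cp}{\kappa m}.
\]
By Proposition~\ref{p:balance}, with probability at least $1-4e^{-p}$ both
$\|H_n-\lambda^{-1}S_t\|$ and $\|H_n\|^2$ are at most $C\eps^2\le Cp/(\kappa m)$.
Markov's inequality and \eqref{e:Cn} complete the proof.
\end{proof}

\begin{corollary}
Let $\cP=\G_\Sigma$. Suppose that $m\to\infty$ and $\kappa\to\infty$, at arbitrary
rates and with arbitrary $r$. Then, in probability, the spectral distribution of
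$\sqrt\kappa\,H_n$ tends to the semicircle law on $[-2,2]$, and its extreme
eigenvalues tend to $\pm2$.
\end{corollary}

\begin{proof}
We have $\kappa\sigma^2\sim2/m$. So $\sqrt\kappa\,\sigma Z$ is the traceless part
of a GOE matrix with off-diagonal variance asymptotic to $1/m$, for which both
statements are classical. Apply Theorem~\ref{t:clt} with $p=2m$ and Weyl's
inequality.
\end{proof}

\begin{remark}
The order $1/\kappa$ in \eqref{e:main} cannot be improved. Take $r=1$ and let
$m\to\infty$ with $\kappa$ tending to a limit $\kappa_0>1$. By \cite{ZCS}, $C_n$
has the same limiting extreme eigenvalues as a Gaussian sample covariance matrix.
So the largest eigenvalue of $C_n-I$ tends to $2\kappa_0^{-1/2}+\kappa_0^{-1}$,
while that of $\sigma Z$ tends to $2\kappa_0^{-1/2}$. Every coupling therefore has
error at least $1/\kappa_0$ in the limit.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:lip}}\label{a:lip}

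For subspaces $F,F'$ and an invertible $g$ we have $Q_{gF'}gP_{F'}=0$ and
$Q_Fg^{-1}P_{gF}=0$. Hence, for every matrix $Z$,
\begin{equation}\label{e:transport}
|Q_{gF'}\,gZg^{-1}P_{gF}|=|Q_{gF'}\,g(Q_{F'}ZP_F)g^{-1}P_{gF}|
\le\cond(g)\,|Q_{F'}ZP_F| .
\end{equation}
Take $g=e^{-H/2}$ with $H\in B_\delta$, so that $\cond g\le e^\delta$. Apply
\eqref{e:transport} with $F=F'=E_l$, and also in the reverse direction with
$g^{-1}$. The quadratic form of $\cA_{E^H}$ at $Z\in\fg$ is then within a factor
$e^{2\delta}$ of that of $\cA_E$ at $g^{-1}Zg\in\fg$. Since
$|g^{-1}Zg-Z|\le C\delta|Z|$ and the operators are self-adjoint,
\begin{equation}\label{e:robust}
\|\cA_{E^H}-\bar\cA\|\le C\delta\tau .
\end{equation}
Next, $|P_F-P_{F'}|^2=2|Q_{F'}P_F|^2$ for subspaces of equal dimension, and
$P_{gF}\preceq\|g^{-1}\|^2gP_Fg^T$. With \eqref{e:transport} for $Z=I$, this gives
\begin{equation}\label{e:move}
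\dist(E^H,E'^H)\le C\dist(E,E'),\qquad\|M(E^H)\|\le C\tau .
\end{equation}

Along a curve with $\dot g=Yg$, the derivative of $P=P_{gF}$ is $QYP+PY^TQ$.
The derivative of $H\mapsto M(E^H)$ in the direction $Z\in\fp$ is therefore
$-\sym\cA_{E^H}\tilde Z$, where
\[
\tilde Z=\int_0^1e^{-uH/2}Ze^{uH/2}\,du\in\fg,\qquad|\tilde Z-Z|\le C\delta|Z| .
\]
So the derivative of $\Psi_E$ is
$\lambda^{-1}\sym(\bar\cA Z-\cA_{E^H}\tilde Z)$. By \eqref{e:robust} its norm is
at most $C\delta|Z|$. Since $B_\delta$ is convex, \eqref{e:a} follows.

For block diagonal $Z$ we have
$\sum_l|P_lZ|^2=\tr(ZZ^TM(E))\le\|M(E)\||Z|^2$. By duality, any matrices $Y_l$
satisfy
\[
\Bigl|\Pi\sum_lP_lY_l\Bigr|^2\le\|M(E)\|\sum_l|Y_l|^2,
\]
and the same holds with $Y_lP_l$. Apply this to the identity
$PYP-P'YP'=PY(P-P')+(P-P')YP'$. Whenever $\|M(E)\|,\|M(E')\|\le C\tau$, we get
\[
\Bigl|\Pi\sum_l(P_lYP_l-P_l'YP_l')\Bigr|\le C\sqrt\tau\,\|Y\|\dist(E,E').
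\]
The case $Y=I$ gives \eqref{e:b}. Since $\cA_EH=HM(E)-\Pi\sum_lP_lHP_l$, the cases
$Y=I$ and $Y=H$ give $|\cA_EH-\cA_{E'}H|\le C\delta\sqrt\tau\dist(E,E')$. By
\eqref{e:move}, this remains true with $E^{uH}$ and $E'^{uH}$ on the left, for
$0\le u\le1$. Now \eqref{e:c} follows from
\[
M(E^H)-M(E)=-\int_0^1\sym\cA_{E^{uH}}H\,du .
\]

\subsection{Proof of Lemma~\ref{l:pisier}}\label{a:pisier}

Let $q=\lfloor N/2\rfloor$. For $\theta\in\R^q$, let $J(\theta)$ be the skew
matrix with diagonal blocks
$\theta_j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, completed by
a zero if $N$ is odd. Haar measure on $SO(N)$ is invariant under conjugation by
$O(N)$. So it is the law of $e^A$ with $A=OJ(\theta)O^T$, where $O$ is Haar on
$O(N)$ and independent of a random $\theta\in[-\pi,\pi]^q$.

Take independent copies $A_1,\dots,A_k$, independent of $E$, and put
$E(t)=(e^{tA_l}E_l)_l$. Then $E(1)$ is an independent copy of $E$. For each $t$,
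$E(t)$ is uniform and independent of the $A_l$. Let
\[
T_E(A)=df_E\bigl((Q_lA_lP_l+P_lA_l^TQ_l)_l\bigr),
\]
which is linear in $A$ and defined for almost every $E$. The derivative of
$f(E(t))$ is $T_{E(t)}(A)$. By the inequalities of Jensen and Minkowski,
\[
\|f(E)-\E f(E)\|_p\le\|f(E(1))-f(E)\|_p\le\|T_E(A)\|_p .
\]

For deterministic $\theta=(\theta_1,\dots,\theta_k)\in\R^{qk}$, put
$\phi(\theta)=\E\|T_E((O_lJ(\theta_l)O_l^T)_l)\|^p$. This function is convex and
homogeneous of degree $p$. It is even in each coordinate, since a sign change can
be absorbed in $O_l$. Hence $\E\|T_E(A)\|^p\le\pi^p\phi(1,\dots,1)$.

The matrix $A_l'=(\Gamma_l-\Gamma_l^T)/\sqrt2$ has the law of
$OJ(\vartheta)O^T$, with $\vartheta$ nonnegative, exchangeable and independent of
$O$. From $\E\vartheta_j^2\ge N-1$ and $\E\vartheta_j^4\le CN^2$, H\"older's
inequality gives $\E\vartheta_j\ge c\sqrt N$. By Jensen's inequality,
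\[
\E\|T_E(A')\|^p\ge(c\sqrt N)^p\phi(1,\dots,1).
\]
Finally, given $E$, the matrices $Q_lA_l'P_l$ and $Q_l\Gamma_lP_l$ have the same
law. This proves the lemma.

\subsection{Proof of Lemma~\ref{l:hess}}\label{a:hess}

Write $M=M(E)$. Let $E_l$ be the range of an $N\times d$ Gaussian matrix $X_l$.
Then $\E[X_lX_l^T\mid E_l]=NP_l$, so $M-\tau I$ is a conditional expectation of
$N^{-1}\Pi\sum_lX_lX_l^T-\tau I$. Each block of the latter has the form
$\tau(GG^T/(kd)-I)$, with $G$ Gaussian of size $s\times kd$. By \eqref{e:DS} its
$L^p$ norm is at most $C\tau\eps$. There are at most $e^p$ blocks, so
$\|M-\tau I\|_p\le C\tau\eps$.

Next we check that $\E\cA_E=\bar\cA$. The self-adjoint map
$Z\mapsto\E\sum_lQ_lZP_l$ commutes with conjugation by $O(N)$. So it is scalar on
the traceless symmetric matrices and on the skew matrices. On each of these
spaces its trace is $kd(N-d)/2$. Their dimensions are $(N-1)(N+2)/2$ and
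$N(N-1)/2$, which gives the two eigenvalues of $\bar\cA$.

On block diagonal matrices, $\cA_EZ=ZM-\mathcal B_EZ$ with
$\mathcal B_EZ=\Pi\sum_lP_lZP_l$. It remains to bound
$\mathcal B_E-\E\mathcal B_E$, and we use Lemma~\ref{l:pisier}. The derivative of
$\mathcal B_E$ is
\[
Z\mapsto\Pi\sum_l(\dot P_lZP_l+P_lZ\dot P_l).
\]
Its two terms have equal norms, by transposition. Given $E$, the matrices
$Q_l\Gamma_lP_l$ and $P_l\Gamma_l^TQ_l$ are conditional expectations of
$\Gamma_l$ and $\Gamma_l^T$. Hence
\[
\|\mathcal B_E-\E\mathcal B_E\|_p\le CN^{-1/2}\|\mathcal T\|_p,\qquad
\mathcal TZ=\Pi\sum_l\Gamma_lZP_l .
\]
With superscripts denoting blocks, the $i$-th block of $\mathcal TZ$ is
$\sum_{l,j}\Gamma_l^{ij}Z^{jj}P_l^{ji}$. So $\mathcal T$ is orthogonally equivalent
to $\sum_{l,i,j}\Gamma_l^{ij}\otimes a_{lij}$, where the $N\times N$ matrix
$a_{lij}$ keeps only the block $(i,j)$ of $P_l$. Since $P_l^2=P_l$,
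\[
\sum a_{lij}a_{lij}^T=\sum a_{lij}^Ta_{lij}=M .
\]

We now use the inequality of Haagerup and Thorbj{\o}rnsen \cite[Theorem 3.3]{HT},
in the form of \cite[Remark 4.6]{Pi2}. Let $Y_j$ be independent $s\times s$
matrices with i.i.d.\ centred complex normal entries of variance $1/s$. Let $a_j$
be $N\times N$ matrices with $\|\sum a_ja_j^*\|\le1$ and $\|\sum a_j^*a_j\|\le1$.
Then
\[
\E\exp\Bigl(t\Bigl\|\sum_jY_j\otimes a_j\Bigr\|^2\Bigr)\le Ns\,e^{4t+4t^2/s}
\qquad(0\le t\le s/2).
\]
Take $t=s/2$ and pass to real parts. This gives
$\E[\exp(\|\mathcal T\|^2/(4\|M\|))\mid E]\le Ns\,e^{3s}\le e^{4p}$. Therefore
$\|\mathcal T\|_p\le C\sqrt p\,\|M\|_p^{1/2}\le C\sqrt{p\tau}$. The lemma follows,
because $\sqrt{p\tau/N}=\tau\eps$.

\end{document}
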